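# Who Gets Whom: How Interviews Change the Match in Large Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doctors and hospitals rank only those they interview. Does the match still find the partners they would have had without interviews? We answer this question in the stable-interview model of Echenique, González, Wilson, and Yariv, for balanced markets with common values and bounded taste shocks whose densities follow a power law at the top. The market grows first, and then the number $k$ of interviews per agent. If the two sides have the same tail exponent, the fraction of doctors whose outcome changes vanishes exponentially in $k$, at a rate we identify. If the exponents differ, almost every doctor's outcome changes, and almost everyone on one side is worse off. Yet reported ranks, the unmatched rate, and all other local statistics of the anonymous submitted lists have limits that depend only on $k$ and the *sum* of the exponents. These statistics cannot distinguish a match that almost coincides with the stable matching from one that almost never agrees with it.

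**Key words:** NRMP, Deferred acceptance, Interviews, Large markets

**JEL:** C78, D47, J44

## 1 Introduction

The National Resident Matching Program (NRMP) computes a stable matching for the lists it receives, and those lists are shaped by a season of interviews. Echenique, González, Wilson, and Yariv (2020), henceforth EGWY, model the interviews as a stable many-to-many matching, followed by deferred acceptance (DA) among interview partners. They call this process Int-DA. They show that it makes doctors appear to do much better, by reported rank, than they would under DA with complete lists.

Do interviews only relabel the ranks, or do they change who works where? In the first case the clearinghouse does its job, and only its statistics mislead. In the second, the allocation itself is settled by the interviews. EGWY examine the question by simulation, but their theory does not address it.

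We answer it for large balanced markets with common values and bounded taste shocks. We assume that, at distance $z$ from the best possible shock, the shock density is of order $z^{\alpha-1}$ for doctors and $z^{\beta-1}$ for hospitals, with $\alpha,\beta\ge1$. Uniform shocks have exponent one. Everyone has $k$ interview slots and reports truthfully, and the market grows before $k$ does. There are three main findings.

First, if $\alpha=\beta$, enough interviews recover the stable matching for nearly everyone, and the number needed does not grow with the market. The unmatched fraction is $e^{-\gamma k+o(k)}$ for an explicit $\gamma$. The fraction whose outcome changes is asymptotic to a constant times the square root of the unmatched fraction. Almost all affected doctors did interview with their stable partner.

Second, if $\alpha\ne\beta$, the conclusion reverses. As $k$ grows nearly everyone is matched, but the fraction matched to their stable partner goes to zero. Almost every agent on the side with the smaller exponent gains, and almost every agent on the other side loses.

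Third, local statistics of the reports cannot separate these cases. Their limits depend on the preference distributions only through $\alpha+\beta$.

Several papers are close to ours. Lee (2016) shows that stable matchings with common values give most agents approximately their assortative utility. Agarwal and Cole (2023) sharpen this to an error of order $(\log n/n)^{1/3}$ for uniform shocks, outside the bottom of the market. Those results locate utilities, whereas our question requires identifying partners. Allman and Ashlagi (2023) study stable interviews followed by new preference shocks, and bound the unfilled fraction by $e^{-c\sqrt k}$. Allman et al. (2025), Ashlagi et al. (2025), Cole and Jangir (2025), and Babaioff et al. (2026) design other ways of selecting interviews. Manjunath and Morrill (2023) show that unequal interview capacities can be harmful, and that exact stability is guaranteed only at extreme capacities. To our knowledge, no earlier result determines how many agents obtain their stable partner under Int-DA with both common and idiosyncratic values.

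Our proofs use local limits and recursive distributional equations (Aldous and Steele, 2004; Aldous and Bandyopadhyay, 2005). Poisson descriptions of stable matchings appear in Menzel (2015), Holroyd et al. (2020), and Arnosti (2022), and Allman et al. (2025) use availability recursions on trees. The difficulty here is that the limit market has a continuum of stable interview schedules. We show that a count of interview slots selects exactly one. The comparison argument borrows the sliding method of Berestycki and Nirenberg (1991).

## 2 Setting Up the Question

With one interview per agent, the interview schedule is itself a stable matching, and Int-DA returns it. With unlimited interviews, Int-DA is ordinary DA. Any distortion therefore arises at intermediate capacities, and it need not fall when capacities rise.

EGWY's Table 1 reports simulations with five interviews and normally distributed shocks. Between 4 and 6 percent of doctors go unmatched, while between 18 and 27 percent do not get their DA partner. These figures move little with market size or with the weight on common values.

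This leaves open why the second figure is so much larger than the first, and whether it vanishes with more interviews. It also leaves open whether the unmatched rate, which is observable, says anything about the distortion, which is not. We study these questions with bounded shocks, as in EGWY's theory. The normal shocks of their simulations are outside our assumptions.

## 3 Theory

### 3.1 Basic Definitions

There are $n$ doctors and $n$ hospitals, each hospital with one position. All partners are acceptable, and utilities are
$$u_d(h)=\lambda^Dc_h+(1-\lambda^D)\eta_{d,h},\qquad u_h(d)=\lambda^Hc_d+(1-\lambda^H)\eta_{h,d},$$
with $\lambda^D,\lambda^H\in(0,1)$. All draws are independent and lie in $[0,1]$. We maintain the following assumption.

**Assumption.** On each side, common values are drawn from a continuous, strictly positive density. The shocks $\eta_{d,h}$ and $\eta_{h,d}$ have densities $f_D$ and $f_H$ such that, as $z\downarrow0$,
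$$f_D(1-z)\sim b_Dz^{\alpha-1},\qquad f_H(1-z)\sim b_Hz^{\beta-1},$$
for some $b_D,b_H>0$ and $\alpha,\beta\ge1$.

Write $p=\alpha+\beta+1$. If both shock densities are continuous and positive at $1$, then $\alpha=\beta=1$ and $p=3$.

### 3.2 Interview Schedules

An *interview schedule* is a set of doctor–hospital pairs in which each doctor appears at most $k$ times and each hospital at most $k'$ times. It is *stable* if there is no unscheduled pair in which each member has a free slot or prefers the other to a current partner. Except in Proposition 4, we take $k'=k$.

Let $G$ be any stable schedule. Let $\mu^I$ be any stable matching of the market in which only pairs in $G$ are acceptable, and $\mu^{DA}$ any stable matching of the original market. EGWY take the doctor-optimal choice each time. Our limits hold uniformly over all three choices.

An agent is *displaced* if her outcomes under $\mu^I$ and $\mu^{DA}$ differ. She *gains* or *loses* according to whether she prefers $\mu^I$ or $\mu^{DA}$. She *misses* her stable partner if the two do not interview.

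A doctor's *record of radius $j$* is the part of $G$ within graph distance $j$ of her, with names removed. Each pair in it is marked with the ranks its members submit for each other, and with whether it belongs to $\mu^I$. The unmatched rate and the distribution of reported match ranks are averages over records of radius one.

### 3.3 Large Markets

**Proposition 1.** *Fix $k$ and let $n\to\infty$.*

1. *The fractions of doctors who are unmatched, miss their stable partner, are displaced, and gain converge in probability to constants $\rho_k,\sigma_k,\delta_k$, and $g_k$. These depend only on $(k,\alpha,\beta)$. The corresponding fractions of hospitals also converge.*
2. *For every $j$, the empirical distribution of records of radius $j$ converges in probability to a limit that depends only on $k$ and $\alpha+\beta$.*

The proof is in Appendices A and B. An agent's relevant partners lie within about $n^{1-1/p}$ places of her in the common ranking, and on that scale the market looks like a tree. The tree has a family of stable schedules, indexed by a number $\theta$ that measures the doctors' advantage. All of them generate the same distribution of records. In the finite market almost every interview slot is filled, so doctors cannot on average interview above or below their own rank. This determines $\theta$.

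### 3.4 Interviews can preserve the match

Define
$$\gamma_p=\min_{x\ge0}\left\{\Big(\frac{1+x}{2}\Big)^p-1-\log\frac{(1+x)^p-x^p}{2^p}\right\}>0 .$$
For example, $\gamma_3\approx0.1236$.

**Proposition 2.** *As $k\to\infty$, $\rho_k=e^{-\gamma_pk+o(k)}$. If $\alpha=\beta$, then also*
$$\sigma_k\sim2\rho_k,\qquad \delta_k\sim C_p\sqrt{\rho_k},\qquad g_k\sim\delta_k/2,$$
*where $C_p\in(0,\infty)$ depends only on $p$ and is given in (12).*

The proof is in Appendix C. The case $\alpha=\beta$ includes any market satisfying the Assumption in which both sides draw shocks from the same distribution. The weights $\lambda^D$ and $\lambda^H$ may differ.

Since $\sigma_k/\delta_k\to0$, nearly all displacement is indirect, and about half of the displaced doctors benefit. Intuitively, a missed interview starts a chain of rejections and a chain of vacancies. Chains end mostly by meeting chains of the opposite kind, which happens at a rate quadratic in the displaced fraction. Identity (8) is the exact form of this balance.

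### 3.5 Interviews can overturn the match

**Proposition 3.** *Suppose $\alpha<\beta$. There is $c>0$ such that, for all large $k$, the limiting fractions of doctors who gain and of hospitals that lose are both at least $1-e^{-ck}$. If $\alpha>\beta$, the roles are reversed. In either case, $\delta_k\to1$.*

The proof is in Appendix D. When $\alpha<\beta$, the hospital bears most of the rescaled mismatch in a typical interview, so hospitals' interview cutoffs are lower than doctors'. The final match selects pairs with little mismatch, but it inherits the difference in cutoffs. Doctors therefore match with better hospitals than under DA. This is feasible because the shift covers only $o(n)$ places and some agents are unmatched. For the same reason, the gains and losses of typical matched agents are small in cardinal terms.

Unequal capacities overturn the match for a simpler reason.

**Proposition 4.** *For fixed $k\ne k'$, the fraction of displaced doctors converges in probability to one as $n\to\infty$.*

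The proof is in Appendix E.

### 3.6 Reports do not reveal which case holds

**Corollary.** *Consider two sequences of markets with arbitrary weights in $(0,1)$. In the first, all shocks have density $2(1-\eta)$. In the second, doctors' shocks are uniform and hospitals' shocks have density $3(1-\eta)^2$. For every $k$, the two sequences have the same limiting distribution of records of every radius. For every $\varepsilon>0$ and all large $k$, the limiting displaced fraction is below $\varepsilon$ in the first and above $1-\varepsilon$ in the second.*

The exponents are $(2,2)$ and $(1,3)$, so this follows from Propositions 1–3. The corollary does not cover statistics that use the common values or the global shape of the interview graph.

## 4 Conclusion

In the markets studied here, a large fixed number of interviews recovers the stable matching for nearly everyone exactly when capacities are equal and the two tail exponents agree. A low unmatched rate is no evidence that the exponents agree.

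We have not bounded the market size at which these limits become accurate, and it may grow quickly with $k$. Capacities that grow with the market, unbounded shocks, and strategic interviewing are left for future work.

## References

Agarwal, I. and R. Cole (2023), "Stable matching: Choosing which proposals to make." arXiv:2204.04162.

Aldous, D. and A. Bandyopadhyay (2005), "A survey of max-type recursive distributional equations." *Annals of Applied Probability*, 15.

Aldous, D. and J. M. Steele (2004), "The objective method." In *Probability on Discrete Structures*, Springer.

Allman, M. and I. Ashlagi (2023), "Interviewing matching in random markets." arXiv:2305.11350.

Allman, M., I. Ashlagi, A. Saberi, and S. H. Yu (2025), "From signaling to interviews in random matching markets." arXiv:2501.14159.

Arnosti, N. (2022), "A continuum model of stable matching with finite capacities." arXiv:2205.12881.

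Ashlagi, I., J. Chen, M. Roghani, and A. Saberi (2025), "Stable matching with interviews." arXiv:2501.12503.

Babaioff, M., R. Gil, and A. Romm (2026), "Efficient interview scheduling for stable matching." arXiv:2602.20358.

Berestycki, H. and L. Nirenberg (1991), "On the method of moving planes and the sliding method." *Boletim da Sociedade Brasileira de Matemática*, 22.

Cole, R. and P. Jangir (2025), "Distributed interview selection for stable matching in large random markets." arXiv:2506.19345.

Echenique, F., R. González, A. Wilson, and L. Yariv (2020), "Top of the batch: Interviews and the match." arXiv:2002.05323.

Fleiner, T. (2003), "A fixed-point approach to stable matchings and some applications." *Mathematics of Operations Research*, 28.

Holroyd, A. E., J. B. Martin, and Y. Peres (2020), "Stable matchings in high dimensions via the Poisson-weighted infinite tree." arXiv:1708.04519.

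Lee, S. (2016), "Incentive compatibility of large centralized matching markets." *Review of Economic Studies*, 84.

Manjunath, V. and T. Morrill (2023), "Interview hoarding." *Theoretical Economics*, 18.

Menzel, K. (2015), "Large matching markets as two-sided demand systems." *Econometrica*, 83.

## Appendix A: The Limit Market

The letters $c,C$ denote positive constants that may change from line to line. Put
$$\kappa(x,y)=p(p-1)(x+y)_+^{p-2},\qquad Kg(x)=\int p(x+y)_+^{p-1}g(y)\,dy,$$
$$[g,h]=\iint\kappa(x,y)g(x)h(y)\,dx\,dy,\qquad \phi_k(m)=P(\mathrm{Poisson}(m)<k).$$
Both kernels are symmetric. For a random variable $V$, write $F_V(x)=P(V>x)$ and $L_V(x)=KF_V(x)=E(x+V)_+^p$.

In the *cost tree*, each vertex has children indexed by an independent Poisson process $\{(x_i,y_i)\}$ of intensity $\kappa$. The edge to child $i$ costs the parent $x_i$ and the child $y_i$. Lower costs are preferred. Ties have probability zero throughout.

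If $V$ is a function of the tree, let $V_i$ be its value on the subtree of child $i$. The costs $\{x_i:y_i<V_i\}$ form a Poisson process with $L_V(x)$ expected points below $x$. If $U^{(i)}$ denotes a function $U$ evaluated with child $i$ removed, the Mecke formula gives
$$E\,\#\{i:x_i<U^{(i)},\ y_i<V_i\}=[F_U,F_V].\tag{1}$$

**Lemma 1.** *Suppose $EV_+^p<\infty$ and, for all $x>0$,*
$$F_V(x)\le\phi_j(L_V(x)),\qquad P(V\le-x)\le L_V(-x)+\tfrac14.$$
*Then $L_V(x)\ge\frac12(x-C)_+^p$ and $F_V(x)+L_V(-x)\le Ce^{-cx^p}$ for $x\ge0$. The constants depend only on $j$ and $p$.*

*Proof.* Since $L_V(x)\ge(2x)^pF_V(x)$, the first hypothesis gives $F_V(x)\le\omega(x)$ for a function $\omega(x)\to0$ depending only on $j,p$. Let $-m$ be a median of $V$. Then $L_V(m+x)\ge x_+^p/2$. If $m>0$,
$$\tfrac14\le L_V(-m)\le\int_0^\infty px^{p-1}\min\{\omega(m),\phi_j(x^p/2)\}\,dx .$$
The right side vanishes as $m\to\infty$, so $m\le C$. This proves the first bound. The first hypothesis and an integration give the others. ∎

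**Lemma 2.** *For each $k$ there is a measurable function $T$ of the cost tree with*
$$T=\text{the $k$-th smallest element of }\{x_i:y_i<T_i\}.\tag{2}$$
*It has a positive density, $P(|T|>x)\le Ce^{-cx^p}$, and $F_T=\phi_k(L_T)$.*

*Proof.* Clip the right side of (2) to $[-M,M]$. This defines a weakly continuous self-map of the laws on $[-M,M]$, which has a fixed point by Schauder's theorem. Since $1-\phi_k(m)\le m$, Lemma 1 bounds both tails uniformly in $M$. A subsequential limit solves $F=\phi_k(L)$ with $L=KF$. Here $F>0$ everywhere, so $L$ and $L'$ are positive. The density $f=-\phi_k'(L)L'$ is therefore positive, and $L'=Kf$.

Kolmogorov's theorem gives values with this law at all vertices, satisfying (2). We show that the tree determines them, by the two-copy method of Aldous and Bandyopadhyay (2005). Let $P_j(x)$ be the probability that the root value exceeds $x$, given the costs in the first $j$ generations. By martingale convergence, $\Delta_j=E[P_j(1-P_j)]$ decreases to a limit $\Delta\le F$. It suffices to show that $\Delta=0$.

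Take two copies of the values that are conditionally independent given $j$ generations. In each copy, count the points of (2) up to $x$. The counts are Poisson with mean $L(x)$, and each has a private part of mean $K\Delta_{j-1}(x)$. Letting $j\to\infty$ gives
$$\Delta(x)=P\big(N[0,L]<k\le N[D,L+D]\big),\qquad L=L(x),\quad D=K\Delta(x),$$
where $N$ is a unit-rate Poisson process.

Slide the window $[0,L]$ to $[D,L+D]$. The displayed event requires a jump of the count from $k-1$ to $k$, and the expected number of such jumps is $-\phi_k'(L)D$. If $D>0$, such a jump also occurs with positive probability outside the event. Hence $L'\Delta\le fK\Delta$, strictly wherever $K\Delta>0$.

By symmetry of $K$, the two sides have the same integral. It is finite, since $\int L'F=k$. Thus $K\Delta=0$, and so $\Delta=0$. ∎

Fix such a $T$ for each $(k,p)$, and write $X$ for the one with $k=1$. The next recursion describes the final match.

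**Lemma 3.** *Start from $Z=T$ at every vertex and iterate*
$$W=\min\{x_i:y_i<Z_i\},\qquad Z=\min\{T,W\}.\tag{3}$$
*The iterates converge almost surely to a solution of (3).*

*Proof.* The recursion reverses order. Even iterates therefore decrease to some $Z^+$, and odd iterates increase to some $Z^-\le Z^+$. Only the first $k$ children counted in (2) matter, so we may pass to the limit:
$$Z^\pm=\min\{T,W^\pm\},\qquad W^\pm=\min\{x_i:y_i<Z_i^\mp\}.$$
By (1),
$$P(W^+\le T)=[F_{Z^+},F_{Z^-}]=P(W^-\le T).$$
Since $W^-\le W^+$, the event $W^-\le T<W^+$ is null. If $P(Z^-<Z^+)>0$, then with positive probability the first $k$ children counted in (2) all satisfy $Z_i^-<y_i<Z_i^+$. That produces the null event, a contradiction. ∎

**A family of schedules.** Label the generations alternately as doctors and hospitals. Add $\theta$ to every doctor's costs and subtract it from every hospital's costs. This preserves all rankings and the law of the tree.

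Call $v$ *$\theta$-available* to a neighbor $w$ if its shifted cost for $w$ is below $T$, computed from shifted costs on $v$'s side of the edge. By (2), this happens exactly when fewer than $k$ neighbors that $v$ prefers to $w$ are $\theta$-available to $v$.

Let $G^\theta$ consist of the mutually available edges. Every vertex $v$ has $k$ of them. Let $Q_v^\theta$ be the largest of its unshifted costs on these edges. For a hospital, $Q_v^\theta$ has the law of $T+\theta$. An edge lies in $G^\theta$ exactly when its cost is at most $Q^\theta$ at both ends.

Give an edge with doctor cost $x$ and hospital cost $y$ the *displacement* $(x+y)\xi-x$, where $\xi$ is an independent $\mathrm{Beta}(\alpha,\beta)$ variable. Its mean is $(\alpha y-\beta x)/(\alpha+\beta)$. Let $m_k$ be the mean cost of an edge of $G^0$, which is the same at both ends. The expected total displacement of a doctor's edges in $G^\theta$ is then
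$$k(\theta-\theta_k),\qquad\text{where }\ \theta_k=\frac{\beta-\alpha}{\alpha+\beta}\,m_k.\tag{4}$$

For an independent copy $T'$ of $T$, (1) gives $k=E(T+T')_+^p$. Weighting each edge by $(x+y)/2$ and applying Jensen's inequality gives
$$m_k=\frac{p-1}{2(p+1)k}E(T+T')_+^{p+1}\ge\frac{p-1}{2(p+1)}k^{1/p}.\tag{5}$$

## Appendix B: Proof of Proposition 1

Throughout, $k$ is fixed, $F=F_T$, and $L=L_T$. "With high probability" means with probability tending to one as $n\to\infty$.

### B.1 Rescaling

Fix $q\in(0,1)$ and order each side by increasing common value. For a scale $\ell$ chosen below, define an agent's *position* as follows. Subtract the common value of the agent of rank $\lfloor qn\rfloor$ on her side. Then multiply by $n/\ell$ and by that side's density at its $q$-quantile. Write $s_d$ and $t_h$ for positions.

After increasing affine changes of utility,
$$u_d(h)=t_h-a_{dh},\qquad u_h(d)=s_d-b_{dh},\qquad a_{dh},b_{dh}\ge0 .$$
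On bounded sets, the density of $(a,b)$ is asymptotic to a constant times $(\ell/n)^{\alpha+\beta}a^{\alpha-1}b^{\beta-1}$. Choose $\ell$, a constant multiple of $n^{1-1/p}$, to make this density
$$(1+o(1))\,\frac{\chi}{\ell}\,\alpha a^{\alpha-1}\beta b^{\beta-1},\qquad \chi^{-1}=\int_0^1z^\alpha(1-z)^\beta\,dz .$$

With high probability, every unit interval contains at most $C\ell$ positions. Also, uniformly on bounded intervals, rank $i$ has position $(i-qn)/\ell+o(1)$. We condition on common values with these properties. All positions are $O(n/\ell)$.

The *costs* of a pair are $x=s_d-u_d(h)$ and $y=t_h-u_h(d)$, so $x+y=a+b\ge0$. Call the pair an *$R$-edge* if $x,y\le R$. This forces $|t_h-s_d|\le R$.

Summing the density above over partners' positions gives the intensity $\kappa(x,y)$. Given the costs, $a/(x+y)$ is asymptotically $\mathrm{Beta}(\alpha,\beta)$. Poisson approximation therefore couples an exploration of $R$-edges to any fixed depth with the cost tree. With high probability the costs agree exactly, and each difference $t_h-s_d$ agrees with the displacement up to $o(1)$.

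Explorations from two distinct agents are asymptotically independent, and their sizes have bounded moments. Two consequences follow. First, averages of local functions over a bounded interval of positions converge in probability to their expectations on the tree. Second, by Cauchy–Schwarz, any sufficiently small fraction of the agents meets only a small fraction of these explorations.

A measurable property of edges of the tree can be approximated in measure by properties depending on $R$-edges up to a finite depth. We transfer such a property to the finite market by letting the approximation improve sufficiently slowly with $n$. This defines $\theta$-availability, $G^\theta$, and $Q^\theta$ in the finite market. They obey the same law of large numbers, and they have their tree properties at *almost all* agents. By this we mean all but $o_P(\ell)$ agents in each bounded interval.

We allow a deterministic set $S=S_n$ of doctors, of bounded size, to be removed from the market. This changes none of the above.

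### B.2 Cutoffs are rarely far below positions

An agent's *cutoff* is her utility from her worst interview partner, or $-\infty$ if she has a free slot.

**Lemma 4.** *There is $R_0$ such that, for each $\tau$ and $R\ge R_0$, the following holds with high probability. In every stable schedule, at most $R^{-p-1}\ell$ agents on each side have position at least $\tau+R$ and cutoff at most $\tau$.*

*Proof.* We treat doctors; the argument for hospitals is symmetric. It refines the counting argument of Lee (2016).

Put $\tau'=\tau+R/2$. Give doctors above $\tau+R$ the weight $w_d=(s_d-\tau')^\beta$, and hospitals above $\tau$ the weight $w_h=(t_h-\tau)^\alpha$. Call a pair *good* if $u_d(h)>\tau$ and $u_h(d)>\tau'$. Pairs are good independently. By the Assumption and the bound on positions, each is good with probability at least $cw_dw_h/\ell$.

Let $\mathcal A$ be the doctors counted in the lemma. Let $\mathcal B$ be a set of hospitals above $\tau$ with cutoffs at most $\tau'$. Stability forces every good pair in $\mathcal A\times\mathcal B$ into the schedule, so there are at most $k|\mathcal A|$ of them.

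Fix a small $c_1>0$ and consider deterministic sets with $w(\mathcal B)\ge c_1R^{\alpha+1}\ell$. The expected number of good pairs is at least $cR^{\alpha+1}w(\mathcal A)$, which is at least a constant times $R^p|\mathcal A|$. For large $R$, Chernoff's bound shows that the probability of at most $k|\mathcal A|$ good pairs is at most $\exp(-cR^{\alpha+1}w(\mathcal A))$. Splitting the exponent in half and summing over all $\mathcal A$ with $|\mathcal A|\ge\zeta\ell$ gives at most
$$e^{-cR^p\zeta\ell}\prod_d\big(1+e^{-cR^{\alpha+1}w_d}\big)\le\exp\big(-cR^p\zeta\ell+C\ell e^{-cR^p}\big).$$
So if a suitable $\mathcal B$ can always be found in a deterministic family of $e^{M\ell}$ sets, then with high probability
$$|\mathcal A|\le CR^{-p}(M+e^{-cR^p})\,\ell.\tag{6}$$

We apply (6) twice. A hospital with cutoff above $\tau'$ has $k$ partners above $\tau'$. Counting slots, at least $(R/2-o(1))\ell$ hospitals above $\tau$ have cutoff at most $\tau'$. Their total weight is at least $c_1R^{\alpha+1}\ell$. Individual weights are $o(\ell)$, so some subset has weight between this number and its double. The number of sets of such weight is at most
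$$e^{2c_1R\ell}\prod_h\big(1+e^{-w_h/R^\alpha}\big)\le e^{CR\ell}.$$
Hence $|\mathcal A|\le CR^{1-p}\ell$.

Next, take a hospital in $(\tau,\tau+R/4]$ with cutoff above $\tau'$. Its partners lie above $\tau'$ and have cutoffs at most $\tau+R/4$. By the bound just proved, there are at most $CR^{1-p}\ell$ such hospitals. Let $\mathcal B$ be the remaining hospitals in that interval. Now $M\le CR^{1-p}\log R$, and (6) gives $|\mathcal A|\le CR^{1-2p}(\log R)\ell$. This suffices because $p\ge3$. ∎

The lemma has two consequences, each uniform over stable schedules.

**(i)** Consider the scheduled pairs that cross a given level or have an endpoint in a given bounded interval. For any $\varepsilon>0$ and large $R$, all but $\varepsilon\ell$ of them are $R$-edges, with high probability. Indeed, the upper member of a pair has cutoff at most the position of the lower member, so few of these pairs are long. For the remaining pairs, a large cost puts a cutoff far below a position.

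**(ii)** Only $o_P(\ell)$ agents above a given level $\tau$ have a free slot. The numbers of doctors and hospitals above $\tau$ differ by $o(\ell)$. Counting their slots gives
$$\#\{(d,h)\in G:s_d\le\tau<t_h\}-\#\{(d,h)\in G:t_h\le\tau<s_d\}=o_P(\ell).\tag{7}$$

### B.3 Comparison with the tree

Run doctor-proposing DA with capacity $k$, without the doctors in $S$. Let $V_h^S$ be the cost to $h$ of its worst partner, or $+\infty$ if it has a free slot. We use the following standard facts (see Fleiner, 2003).

- A hospital keeps its $k$ best proposers.
- A doctor proposes to $h$ unless she ends with $k$ better partners.
- Enlarging $S$ weakly raises every $V_h^S$.
- No stable schedule gives $h$ a partner costing more than $V_h^S$.

Define
$$\Lambda^{S,R}(s,x)=\frac\chi\ell\sum_h(x+t_h-s)_+^\alpha\,\big(\min\{V_h^S,R\}-t_h+s\big)_+^\beta .$$
Take a doctor with fresh shocks at position $s$. Up to $o(1)$, this is the expected number of hospitals $h$ that cost her less than $x$ and to which she costs at most $\min\{V_h^S,R\}$.

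Call a continuous function $\Lambda\ge0$ an *upper bound* if $\Lambda^{S,R}(s,x)\le\Lambda(x)+o_P(1)$ for all $s,x,R$ and all sequences $S_n$ of bounded size. The inequality is then uniform over $(s,x)$ in compact sets, by equicontinuity. Its failure probability is uniform over sets $S$ of a given size, because the sequence is arbitrary.

Let $(D_\theta)$ be the following statement: for every such $S_n$ and every $R$, almost all doctors propose along every $R$-edge on which they are $\theta$-available.

Under $(D_\theta)$, almost all hospitals receive proposals from their $k$ partners in $G^\theta$, so $V_h^S\le Q_h^\theta$. Since $\chi\int(x+z)_+^\alpha(v-z)_+^\beta\,dz=(x+v)_+^p$, the law of large numbers then shows that $L(\cdot+\theta)$ is an upper bound. The next lemma gives a converse.

**Lemma 5.** *If $\Lambda$ is an upper bound and $K(\phi_k\circ\Lambda)\ge L(\cdot-\theta)$, then $(D_\theta)$ holds.*

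*Proof.* Fix $\varepsilon>0$. Sample an $R$-edge $(d,h)$ according to the expected counting measure of such edges in a bounded interval. That measure has mass $O(\ell)$, so it suffices to bound the probability of failure at this edge by $O(\varepsilon)+o(1)$.

*The exploration.* Choose a local function $\psi$ that equals the indicator of $d$'s $\theta$-availability with probability at least $1-\varepsilon$. Explore from $d$, away from $h$, to depth $2j$, where $2j-1$ exceeds the depth used by $\psi$. Use $R_i$-edges to reach generation $i$. Choose $R_1,\dots,R_{2j+1}$ successively, each large given the earlier ones. We can arrange that the exploration determines $\psi$ and that each of the following has probability at least $1-\varepsilon$.

- In the finite market, the exploration is a tree, and every explored doctor in generation $i$ is joined to all her actual partners by $R_{i+1}$-edges. This uses (i).
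- In the cost tree, the first $k$ available children of every explored vertex before generation $2j-1$ are explored.

Given open or closed labels on one generation, label each earlier vertex *open* if fewer than $k$ of the children it prefers to its parent are open. The parent of $d$ is $h$.

Suppose the hospitals in generation $2j-1$ are opened independently, with probabilities $F(y-\theta)$, where $y$ is the hospital's cost for its parent. On the tree this is exactly the conditional law of their $\theta$-availability. The root's label therefore equals $\psi$ with probability at least $1-2\varepsilon$.

*Labels in the finite market.* Let $S'$ consist of $S$ and all explored doctors. Open a doctor in generation $2j$ if she has fewer than $k$ $R_{2j+1}$-edges to hospitals $h'$ that she prefers to her parent and to which she costs at most $V_{h'}^{S'}$.

Since $V^S\le V^{S'}$, on the first event above an open doctor in this generation really proposes to her parent. By induction, a closed hospital is not a partner of its parent, and every open doctor proposes to her parent.

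The upper bound applies to the random set $S'$. To see this, fix a possible explored tree, with named agents and bounded size. The event that its edges are present depends only on the shocks of pairs involving its doctors. It is therefore independent of the market without those doctors. The probabilities of these events sum to $O(1)$ over all such trees, while the upper bound fails with probability $o(1)$ for each. Large explored trees have small probability.

Now condition on the exploration and on the market without $S'$. The pairs joining last-generation doctors to unexplored hospitals are still fresh. Additional edges to explored hospitals have probability $o(1)$. By Poisson approximation, these doctors' labels dominate, up to an error $o(1)$, independent labels that are open with probability $\phi_k(\Lambda(x))$. Here $x$ is the doctor's cost for her parent.

Consider a hospital in generation $2j-1$ whose parent costs it $y$. Its number of better open children thus dominates a Poisson variable, independently across hospitals. As $R_{2j}\to\infty$, the mean of that variable increases to $K(\phi_k\circ\Lambda)(y)\ge L(y-\theta)$. Up to a total error $\varepsilon+o(1)$, the open hospitals can therefore be coupled to be a subset of those in the independent labeling above.

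Closing hospitals can only help to open the root. So, outside an event of probability $O(\varepsilon)+o(1)$, $\psi=1$ implies that $d$ proposes to $h$. ∎

**Lemma 6.** *$(D_\theta)$ holds for all large $\theta$.*

*Proof.* By Lemma 4, the number of hospitals with position above $t$ and cutoff below $v$ is at most $(g(t-v)+o_P(1))\ell$, where
$$g(z)=(C-z)_++C(1+z_+)^{-p-1}.$$
Write each of the two powers in $\Lambda^{S,R}$ as the integral of its derivative. This yields the upper bound
$$\Lambda_0(x)=\chi\iint_{t>s-x,\ v<s}\alpha(t-s+x)^{\alpha-1}\beta(s-v)^{\beta-1}g(t-v)\,dt\,dv=\int\kappa(x,z)g(z)\,dz .$$
It is increasing, is $O(x^{-2})$ as $x\to-\infty$, and is at most $(x+C)^p$ for $x\ge0$. We check that $K(\phi_k\circ\Lambda_0)(y)\ge L(y-\theta)$ for all $y$ when $\theta$ is large.

By Jensen's inequality, $L(x)\ge(x+ET)_+^p$. So $\Lambda_0\le L(\cdot+\theta)$ on $[0,\infty)$. This settles $y\le0$, where $K$ uses only $x>-y$.

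For $y>0$, let $U$ have survival function $\phi_k\circ\Lambda_0$. It has a finite mean and is unbounded above. Hence
$$K(\phi_k\circ\Lambda_0)(y)=E(y+U)_+^p\ge\max\{EU_+^p,\ (y+EU)_+^p\}.$$
For $y\le\theta/2$, the first term exceeds $L(-\theta/2)\ge L(y-\theta)$. For $y\ge\theta/2$, the second exceeds $((y-\theta)_++\|T\|_p)^p\ge L(y-\theta)$. Apply Lemma 5. ∎

**Lemma 7.** *If $(D_\theta)$ holds and $\theta>\theta_k$, then $(D_{\theta'})$ holds for some $\theta'\in(\theta_k,\theta)$.*

*Proof.* Fix a level $\tau$, and form the signed count in (7) using the $R$-edges of $G^\theta$. Divided by $\ell$, it converges to the expected total displacement of those edges at a doctor. By (4), this is close to $k(\theta-\theta_k)>0$ for large $R$.

For the actual schedule, (i) and (7) make the same quantity close to zero. Thus at least $c\ell$ hospitals in $[\tau-R,\tau+R]$ have different partners in the two schedules.

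Almost all of these hospitals receive proposals from all their $G^\theta$-partners, so they have $V_h^S<Q_h^\theta$. These two numbers are the costs of distinct edges at $h$. By (i) and the continuity of the cost distribution, there are $c,\varepsilon,R'>0$, independent of $\tau$ and $S$, with the following property. With high probability, at least $c\ell$ hospitals in $[\tau-R',\tau+R']$ satisfy
$$-R'\le V_h^S\le Q_h^\theta-\varepsilon,\qquad Q_h^\theta\le R'.$$

Apply this at the levels $\tau=s-3iR'$, for $1\le i\le x/(8R')$. The intervals are disjoint. For $R\ge R'$, compare $\Lambda^{S,R}(s,x)$ with the same sum formed from $Q^\theta$. The $i$-th interval lowers the sum by at least $cx^\alpha i^{\beta-1}$. Therefore, for all large $x$,
$$\Lambda^{S,R}(s,x)\le L(x+\theta)-cx^{p-1}+o_P(1).$$
By monotonicity this also holds for smaller $R$. Since $L'(x)\le C(1+x_+)^{p-1}$, there are $x_0,\varepsilon_1>0$ such that
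$$\Lambda(x)=L\big(x+\theta-\varepsilon_1\min\{1,(x-x_0)_+\}\big)$$
is an upper bound.

For $y\le-x_0-1$, we have $K(\phi_k\circ\Lambda)(y)=L(y-\theta+\varepsilon_1)$. For larger $y$,
$$K(\phi_k\circ\Lambda)(y)-L(y-\theta)\ge\int_{x_0+1}^\infty p(x+y)_+^{p-1}\big(F(x+\theta-\varepsilon_1)-F(x+\theta)\big)\,dx .$$
As $F$ is strictly decreasing, the right side is at least $c(1+y_+)^{p-1}$. The bound on $L'$ now gives $K(\phi_k\circ\Lambda)\ge L(\cdot-\theta')$ for $\theta'$ slightly below $\theta$. Apply Lemma 5. ∎

### B.4 Completing the proof

Let $\theta^*$ be the infimum of those $\theta\ge\theta_k$ for which $(D_\theta)$ holds. It is finite by Lemma 6. By continuity, $L(\cdot+\theta^*)$ is an upper bound. Since $K(F(\cdot+\theta^*))=L(\cdot-\theta^*)$, Lemma 5 gives $(D_{\theta^*})$. Lemma 7 then forces $\theta^*=\theta_k$.

In every stable schedule, therefore, almost all hospitals have only partners costing at most $Q^{\theta_k}$. Exchanging the sides exchanges $\alpha$ with $\beta$ and changes the signs of both $\theta$ and $\theta_k$. So the same conclusion holds for doctors, with the same tree schedule. Almost all agents fill their slots. Hence every stable schedule agrees with $G^{\theta_k}$ at almost all agents. The case $k=1$ identifies $\mu^{DA}$.

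Now consider $\mu^I$. For a pair $vw\in G$, call $v$ *willing* toward $w$ if $v$ weakly prefers $w$ to $\mu^I(v)$. By stability, this holds exactly when no interview partner that $v$ prefers to $w$ is willing toward $v$. Iterating this rule from "everyone is willing" bounds willingness alternately from above and below.

On the tree, the iterates say that $v$'s shifted cost is below the successive iterates of (3). These converge by Lemma 3, and each depends on a bounded neighborhood in $G$. Thus, for almost all agents, the outcomes are those given by the tree:

- Under $\mu^I$, with costs shifted by $\theta_k$, the agent is matched at cost $W$ if $W\le T$, and is otherwise unmatched.
- Under $\mu^{DA}$, with costs shifted by $\theta_1$, she is matched at cost $X$.

The law of large numbers gives convergence of all the stated frequencies among the $\lceil n^{1-1/p}\rceil$ agents following rank $qn$. The convergence is uniform over the choices of $G,\mu^I,\mu^{DA}$, and the limits do not depend on $q$. Integrating the expected maximal error over $q$, by bounded convergence, gives the result for the whole market.

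Finally, the shift preserves all rankings and the law of the tree. The limiting records therefore depend only on $k$ and $p$. ∎

## Appendix C: Proof of Proposition 2

Here $k\to\infty$, and constants do not depend on $k$. Put $r=k^{1/p}/2$. Steps 1 and 2 hold for all $\alpha,\beta$.

**Step 1: interview cutoffs concentrate.** The variable $L_T(T)$ has the $\mathrm{Gamma}(k,1)$ law. Let $m$ be the median of $T$, so that $L_T(m)\sim k$, and put $Y=(T+m)_+/r$.

Since $L_T(x)\ge(x+m)_+^p/2$, we have $Y^p\le2^{p+1}L_T(T)/k$. Thus $Y^p$ has a bounded second moment. Also $EY^p=L_T(m)/r^p\to2^p$, so $P(Y>1)\ge c$.

It follows that $L_T'\ge ck/r$ on $[m-r/2,\infty)$. Since $L_T(T)=k+o_P(k)$, we get $T-m=o_P(r)$. Uniform integrability of $Y^p$ now gives
$$m/r\to1,\qquad L_T(rx)/k\to\big((1+x)/2\big)^p\quad(x\ge0).$$

In particular $P(T\le0)\to0$. We have $F_Z\le F_W=e^{-L_Z}$ and, for $x>0$, $P(Z\le-x)\le L_Z(-x)+P(T\le0)$. Lemma 1 with $j=1$ therefore applies to $Z$, uniformly in large $k$. Hence
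$$P(|W|>x)\le Ce^{-cx^p},\qquad L_Z(rx)/k\to(x/2)^p\quad(x\ge0).$$

**Step 2: the unmatched rate.** Let $\tilde T$ be the $k$-th smallest cost among children with $Z_i\le y_i<T_i$. These costs have cumulative intensity $M=L_T-L_Z$ and are independent of $W$. The events $T<W$ and $\tilde T<W$ coincide, and on them $T=\tilde T$. So $\rho_k=P(\tilde T<W)$.

Put $v(x)=((1+x)^p-x^p)/2^p$. Let $I(v)=v-1-\log v$ for $v\le1$, and $I(v)=0$ otherwise. Poisson tail estimates give, for $x\ge0$,
$$P(\tilde T\le rx)=e^{-kI(v(x))+o(k)},\qquad P(W>rx)=e^{-k(x/2)^p+o(k)}.$$
Their product is a lower bound on $\rho_k$. For a partition $(x_i)$ of $[0,2]$, an upper bound is
$$P(\tilde T\le0)+\sum_iP(\tilde T\le rx_{i+1})P(W>rx_i)+P(W>2r).$$
Refining the partition shows that the exponent of $\rho_k$ is $\min_x\{(x/2)^p+I(v(x))\}$. This minimum is attained where $v\le1$, and it equals $\gamma_p$.

Since $v(0)<1<v(2)$, we have $0<\gamma_p<1<I(2^{-p})$. Consequently $P(T\le0)$, $P(W>2r)$, and $P(X>2r)$ are all $o(\rho_k)$.

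**Step 3: an exact identity.** From now on $\alpha=\beta$, so $\theta_k=\theta_1=0$. We drop the subscript $k$. Define
$$A(x)=P(Z\le x<X),\qquad B(x)=P(X\le x<Z),\qquad H=F_X-A=F_Z-B.$$
Then $H$ is the survival function of $\min\{X,Z\}$. By (1),
$$[F_X,F_X]=1,\qquad[F_Z,F_Z]=1-\rho,\qquad[H,H]=P(X=W\le T)=1-\delta,$$
$$[H,F_X]=P(X\le Z),\qquad[H,F_Z]=P(W\le T,\ W\le X).$$
Put $\rho'=P(X\le T<W)$. The last two probabilities sum to $(1-\rho)+(1-\delta)+\rho'$. Expanding by bilinearity gives
$$[A,A]+[B,B]=\rho-2\rho'.\tag{8}$$

A doctor gains when her partner under $\mu^I$ is a child with $X_i\le y_i<Z_i$ who costs her less than $X$. So we also have
$$\delta=2[A,F_X]-[A,A],\qquad g=[H,B].\tag{9}$$

**Step 4: the shape of $A$ and $B$.** Children of disjoint types form independent Poisson processes. Therefore
$$A=F_X(1-e^{-KB})+e_1,\qquad B=F_W(1-e^{-KA})-e_2,\tag{10}$$
where $e_1,e_2\ge0$ and $e_1(x)+e_2(x)=P(T\le x<W)\le\rho$. The main terms are $P(W\le x<X)$ and $P(X\le x<W)$.

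Use the norm $\|h\|=\int(1+x_+)^{p+1}|h(x)|\,dx$, for which $[\cdot,\cdot]$ is continuous. For $x>k$, the errors are at most $F_W(x)$. For $x<-k$, they are at most $L_T(x)$, and $F_T(y)\le\phi_k(y^p/2)$ for $y>0$ because $m>0$. Both tails thus contribute $O(e^{-ck^p})$ to the norm. Hence
$$\|e_1\|+\|e_2\|=O(k^{p+2}\rho)=o(\sqrt\rho).$$

For any $h$ and $R\ge0$,
$$|Kh(x)|+|(Kh)'(x)|\le C(1+x_+)^{p-1}\|h\|,\qquad\int_{-\infty}^{-R}|Kh|\le\int(y-R)_+^p|h(y)|\,dy\le\frac{\|h\|}{1+R}.\tag{11}$$
Let $N=\max\{\|A\|+\|B\|,\sqrt\rho\}$. This is bounded. On the positive half-line, use $A\le F_X$ and $B\le F_W$. On the negative half-line, use (10) and the middle integral in (11).

After division by $N$, the main terms in (10) are locally bounded and equicontinuous, with uniformly small tails in norm. So $(A,B)/N$ is precompact. Let $(\bar A,\bar B)$ be a subsequential limit.

Suppose $N\to N_0>0$ along the subsequence. Then $\|\bar A\|+\|\bar B\|=1$. By (8), $[\bar A,\bar A]=0$, so $\bar A$ vanishes on $(0,\infty)$. But $N_0\bar A=F_X(1-e^{-N_0K\bar B})$. This forces $\bar B=0$ and then $\bar A=0$, a contradiction.

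Hence $N\to0$. It follows that $F_W=F_Xe^{KA-KB}\to F_X$, and every limit satisfies
$$\bar A=F_XK\bar B,\qquad\bar B=F_XK\bar A .$$

Let $f$ be the density of $X$, which satisfies $f=F_XKf$. If $h=\pm F_XKh$ and $\|h\|<\infty$, then
$$\int|h|\,Kf=\int f\,|Kh|\le\int fK|h|=\int|h|\,Kf .$$
Equality forces $|Kh|=K|h|$ everywhere, so $h$ has constant sign.

Apply this with the minus sign to $h=\bar A-\bar B$. A function of constant sign with $h=-F_XKh$ is zero, so $\bar A=\bar B$. Apply it with the plus sign to $h=\bar A-(\int\bar A)f$, which has integral zero. We conclude that $\bar A=\bar B=\zeta f$ for some $\zeta\ge0$.

If $N/\sqrt\rho\to\infty$ along a subsequence, then $\|\bar A\|+\|\bar B\|=1$, while (8) gives $\zeta=0$. Therefore $N=O(\sqrt\rho)$.

**Step 5: $\rho'=o(\rho)$ and $\sigma\sim2\rho$.** Condition on $\tilde T=t<W$ with $t\in[0,2r]$. By Step 2, other values of $t$ contribute $o(\rho)$. The event $X\le t$ then requires a child of cost at most $t$ with $Z_i\le y_i<X_i$. The expected number of such children is at most
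$$(k-1)\frac{KA(t)}{M(t)}+\frac{(KA)'(t)}{M'(t)}+KA(t).$$
The three terms cover the first $k-1$ points defining $\tilde T$, the last point, and the children with $y_i\ge T_i$.

The function $M=K(F_T-F_Z)$ is increasing and convex, and $M(0),M'(0)\to\infty$ by Step 1. By (11), the display is $O(k^2\sqrt\rho)=o(1)$. Thus $\rho'=o(\rho)$.

Now exchange the roles of $X$ and $Z$. Condition on $T=t<X$ with $t\in[0,2r]$. The first $k$ children counted in (2) then satisfy $X_i\le y_i<T_i$. Such children have cumulative intensity at least $L_T-L_X$, with derivative at least $L_T'-L_X'$. The same estimate, with $B$ in place of $A$, shows that $W\le T$ has conditional probability $o(1)$.

The two estimates together give $P(T<X)\sim\rho$. Put $J(x)=P(T\le x<X)$. By (1),
$$\sigma=1-[F_X-J,F_X-J]=2P(T<X)-[J,J].$$
As for the errors in Step 4, $\|J\|=O(k^{p+2}\rho)$. Hence $\sigma\sim2\rho$.

**Step 6: the constant.** By Step 4, $(A,B)/\sqrt\rho$ is precompact, and each of its limits has the form $(\zeta f,\zeta f)$. By (8) and Step 5, $2\zeta^2[f,f]=1$. Equation (9) now gives $\delta/\sqrt\rho\to C_p$ and $g/\sqrt\rho\to C_p/2$, where
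$$C_p=\frac{2[f,F_X]}{\sqrt{2[f,f]}}=\sqrt{\frac{2p}{p-1}}\;\frac{E(X+X')_+^{p-1}}{\sqrt{E(X+X')_+^{p-2}}}\tag{12}$$
and $X'$ is an independent copy of $X$. ∎

## Appendix D: Proof of Proposition 3

Let $\alpha<\beta$. By (4) and (5), $D_k=\theta_k-\theta_1\ge ck^{1/p}$ for large $k$.

By Section B.4, a matched doctor has unshifted cost $W-\theta_k$ under $\mu^I$, and cost $X-\theta_1$ under $\mu^{DA}$. For a hospital, the costs are $W+\theta_k$ and $X+\theta_1$. The variables $W$ and $X$ are computed with different shifts, but this does not affect their marginal laws.

A doctor therefore gains, and a hospital loses, whenever the agent is matched and $|W|+|X|<D_k$. The complementary event has probability at most
$$\rho_k+P(|W|\ge D_k/2)+P(|X|\ge D_k/2).$$
By Lemma 2 and Steps 1 and 2 of Appendix C, this is at most $e^{-ck}$ for large $k$. The case $\alpha>\beta$ is symmetric. ∎

## Appendix E: Proof of Proposition 4

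The number of pairs common to $\mu^I$ and $\mu^{DA}$ is symmetric in the two sides, so assume $k<k'$.

Fix $\varepsilon>0$. With high probability, between any $\varepsilon n$ doctors and any $\varepsilon n$ hospitals there are more than $kn$ pairs with both shocks above $1-\varepsilon$. This follows from Chernoff's bound and a union bound over $4^n$ pairs of sets.

Take $u,v\in(0,1)$ with $ku<k'v$. We claim that all but $o_P(n)$ of the top $un$ doctors, by common value, interview only with the top $vn$ hospitals.

Choose $u'\in(u,1)$ and $v'<v$ with $ku'<k'v'$. Counting slots, a positive fraction of the top $v'n$ hospitals have a free slot or a partner outside the top $u'n$ doctors. Suppose a positive fraction of the top $un$ doctors had a partner outside the top $vn$ hospitals. Some unscheduled pair from these two sets would then have both shocks above $1-\varepsilon$. For small $\varepsilon$, that pair blocks the schedule. This proves the claim.

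The same argument, with unit capacities and the sides exchanged, applies to $\mu^{DA}$. For $v<u$, all but $o_P(n)$ of the top $vn$ hospitals have their stable partner among the top $un$ doctors.

Apply both statements on a fine grid. Consider a pair in both $G$ and $\mu^{DA}$, whose doctor and hospital are $un$ and $vn$ places from the top. With $o_P(n)$ exceptions,
$$v\le(k/k')u+o(1)\qquad\text{and}\qquad u\le v+o(1).$$
Hence $u=o(1)$, and there are only $o_P(n)$ such pairs. ∎
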